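\documentclass{autart}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\begin{document}

\begin{frontmatter}
\title{Self-Sustained Chaos in a Discrete-Time Linear-Quadratic Mean-Field Game with Partial Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Linear-quadratic mean-field game; Partial observation; Convergence problem; Nonlinear filtering; Expanding dynamics; $\varepsilon$-Nash equilibrium.
\end{keyword}

\begin{abstract}
We ask whether the approximate Nash equilibria of a partially observed linear-quadratic-Gaussian game with $N$ agents approach the mean-field solution when the horizon $T$ grows with $N$. Time is discrete, the dynamics is stable and time-invariant, and costs are measured per unit time. The control average disturbs the private observations but does not enter the costs, so the mean-field solution is unique. We prove convergence for all strategies when $T=o(\log N)$, and for symmetric affine strategies uniformly in $T$. Our main result is that convergence fails once both restrictions are removed. We construct one such game which, whenever $T/\log N\to\infty$, has symmetric $\varepsilon$-Nash equilibria with $\varepsilon\to0$ whose costs exceed the mean-field value by a fixed amount. In these equilibria a linear function of the control average approximately follows the angle-tripling map of the circle. There is no common noise and no punishment. After a short start-up phase, the only nonlinearity is the agents' own Bayesian filtering, which reproduces the chaos that it tries to filter out.
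\end{abstract}
\end{frontmatter}

\section{Introduction}
The mean-field game (MFG) approach of Lasry and Lions \cite{LL} and of Huang, Malham\'e and Caines \cite{HMC} replaces the average of a large population by a deterministic function. Each agent solves a control problem against this function, and a consistency condition determines it. In linear-quadratic-Gaussian (LQG) models the resulting strategies are explicit and form an $\varepsilon$-Nash equilibrium. Under stability conditions this remains true on an infinite horizon; see \cite{LZ,WZ}.

Agents who see only a noisy measurement of their own state were introduced in \cite{HCM}; see \cite{FC,CNW} for later developments. Our starting point is the model of Li, Li and Wu \cite{LLW}, in which the agents are coupled through the control average. That paper resolves the circular dependence between the control and the observation of one agent, with the control average frozen. The finite population contains a second circle. The control average moves every observation, every agent filters its observation, and the filters produce the next control average. This paper studies what that circle can do.

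The question belongs to the convergence problem, which asks whether \emph{all} approximate equilibria are described by the MFG. For a fixed horizon and publicly observed states there are general answers \cite{La20,Dj}. Recent work treats long horizons and ergodic costs under displacement monotonicity \cite{Re,CZ,TZ}. In the other direction, Cardaliaguet and Rainer \cite{CR} showed that ergodic games can have limits which are not mean-field equilibria. Their players observe one another and punish deviations. Noisy observation of an average makes an individual deviation nearly invisible, and this is known to remove such equilibria in large games \cite{FLP,PRU}. One might therefore expect private observations to make the MFG description complete, at least on horizons much shorter than $N$.

For LQG games with private observations, the usual analysis looks for linear equilibria. A recent example is \cite{Ba}, where best responses to linear strategies are shown to be linear. This leaves nonlinear equilibria open. Witsenhausen \cite{Wi} showed that nonlinear strategies matter when one agent can signal to another, but individual signalling is negligible here. Aggregate fluctuations with dispersed information are studied in \cite{BWW,ABH}, where an aggregate sentiment shock is postulated. Chaotic equilibria are classical in economies with nonlinear primitives \cite{Gr}. We know of no earlier example in which chaos is sustained by filtering in a game whose primitives are all linear and Gaussian.

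We use the discrete-time counterpart of the model in \cite{LLW}, with constant coefficients and costs per unit time. We assume that the dynamics is stable and that the control average affects the observations but not the costs. This is a most favourable case for convergence, since the monotonicity conditions on the costs are trivially satisfied. The main \emph{contributions} are as follows.
\begin{itemize}
\item We construct a game in this class with symmetric $\varepsilon$-Nash equilibria, where
\[
\varepsilon=C\big(\log N/\min\{T,\sqrt N\}\big)^{1/2},
\]
whose costs exceed the mean-field value by a constant for all $T\geq C\log N$ (Theorem 3.1). The control average keeps a variance of order one. The usual mean-field feedback is stable in this game, so the fluctuations are not caused by an instability of the mean-field solution.
\item The phenomenon is nonlinear. In every game of the class, a symmetric affine $\varepsilon$-Nash equilibrium has excess cost at most $C(\varepsilon+1/\log N)$, whatever the horizon (Theorem 2.1).
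\item The time scale is optimal. In every game of the class, all approximate equilibria converge when $T=o(\log N)$, with no symmetry or regularity assumption on the strategies (Theorem 2.2).
\end{itemize}

The mechanism is the following. If an aggregate variable $y$ has a non-Gaussian law, the population average of the Bayesian estimates of $y$ is a nonlinear function of $y$. We choose the linear coefficients of the game so that, when $y$ is uniform on the unit circle, these estimates combine to give $y^3$. The map $y\mapsto y^3$ preserves the uniform law, and it creates uncertainty faster than a weak private signal can remove it. The belief and the dynamics thus sustain each other. The main work is to prove that this survives unlimited memory and a finite population.

Several tools are borrowed. Expansions at low signal-to-noise ratio are standard \cite{GWSV}, and expanding maps which depend on their own law are studied in \cite{Ke}. Theorem 2.1 uses a determinant form of Bode's sensitivity integral \cite{Bo}. Theorem 2.2 combines a change of measure as in \cite{La18} with symmetrization of self-normalized sums \cite{Ef}.

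Section 2 formulates the problem and proves the two convergence theorems. Section 3 constructs the game and its chaotic dynamics. Section 4 verifies the $\varepsilon$-Nash property, and Section 5 concludes.

\section{LQ MFG with Partial Observation}
\subsection{Preliminaries and Problem Formulation}
We write $\|\cdot\|$ for the Euclidean norm of a path and for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. A matrix acting on paths is (strictly) causal if it is (strictly) block lower triangular. Positive constants $c,C$ may change from line to line and never depend on $N$ or $T$.

For $1\leq i\leq N$ and $t=0,\dots,T-1$, the state and the observation of agent $i$ satisfy
\begin{equation}\label{state}
\left\{
\begin{aligned}
X_i(t+1)&=AX_i(t)+Bu_i(t)+\widetilde Bm_i(t)+\sigma W_i(t),\qquad X_i(0)=0,\\
V_i(t)&=FX_i(t)+H\overline W_i(t),
\end{aligned}
\right.
\end{equation}
where $m_i=\frac1{N-1}\sum_{j\neq i}u_j$ is the control average. All $W_i(t)$ and $\overline W_i(t)$ are independent standard Gaussian vectors. The cost per unit time is
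\begin{equation}\label{cost}
\cJ_i=\frac1T\,\E\sum_{t=0}^{T-1}\big[\langle QX_i(t+1),X_i(t+1)\rangle+\langle Ru_i(t),u_i(t)\rangle\big]\in[0,\infty].
\end{equation}
We make two assumptions.

(A1) The spectral radius of $A$ is less than one, $H$ is invertible, $Q\geq0$ and $R>0$.

(A2) $QA^t\widetilde B=0$ for all $t\geq0$.

Under (A2), the other agents matter to agent $i$ only because they disturb its observation.

A \emph{strategy} of agent $i$ is a sequence of Borel maps, with $u_i(t)=\phi_{i,t}(V_i(0),\dots,V_i(t))$. A profile $\phi=(\phi_1,\dots,\phi_N)$ is \emph{symmetric} if all $\phi_i$ coincide, and \emph{affine} if all these maps are affine.

\textbf{Definition 2.1.} A profile $\phi$ is an $\varepsilon$-Nash equilibrium if $\cJ_i(\phi)\leq\cJ_i(\phi_i',\phi_{-i})+\varepsilon$ for every $i$ and every strategy $\phi_i'$.

The other agents keep their strategies, so they do react to a deviation through their observations.

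We record a consequence of Pinsker's inequality and the chain rule for relative entropy. Suppose that, under each of two laws $\PP$ and $\QQ$, every term of a random sequence is conditionally Gaussian given the past, with identity covariance. If the two sequences of conditional means are $\mu$ and $\mu'$, then
\begin{equation}\label{pinsker}
d_{TV}(\PP,\QQ)\leq\tfrac12\big(\E_{\PP}\|\mu-\mu'\|^2\big)^{1/2}.
\end{equation}

\subsection{The Limiting Problem with Partial Observation}
As in \cite{LLW}, we split off the uncontrolled part. Let $\tilde X_i,\tilde V_i$ solve \eqref{state} with all controls zero. Then $V_i=\tilde V_i+\mathcal Su_i+\widetilde{\mathcal S}m_i$, where $\mathcal S,\widetilde{\mathcal S}$ are strictly causal and have norm at most $C$. Write $\tilde V_i=L\xi_i$, with $L$ the Cholesky factor of the covariance of $\tilde V_i$. The innovations $\xi_i$ are independent standard Gaussian paths, and $\|L^{-1}\|\leq C$ because $H$ is invertible. Put $\cP=L^{-1}\widetilde{\mathcal S}$, $\cP_N=\frac N{N-1}\cP$, $\bar u=\frac1N\sum_ju_j$ and $h=\cP_N\bar u$. Define
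\begin{equation}\label{reduced}
o_i:=L^{-1}(V_i-\mathcal Su_i)=\xi_i+\cP m_i,\qquad
\tilde o_i:=o_i+\frac{\cP u_i}{N-1}=\xi_i+h.
\end{equation}
By strict causality, $V_i$, $o_i$ and $\tilde o_i$ generate the same filtration under every strategy.

In the limiting problem, $m_i$ is replaced by a deterministic path $m$. The agent then knows $\xi_i=o_i-\cP m$. By (A2), its optimal control is the ordinary LQG control
\[
u_i^*=G\xi_i,
\]
whatever $m$ is. The matrix $G$ is causal. Moreover $\|G\|\leq C$, since under (A1) the gains are bounded and the optimal closed loop is exponentially stable, uniformly in $T$. The consistency condition $m=\E u_i^*$ has the unique solution $m=0$. We denote the mean-field value by $J^*$.

\textbf{Lemma 2.1.} Let (A1) and (A2) hold. For every profile,
\begin{equation}\label{excess}
c\,\E\|u_i-u_i^*\|^2\leq T(\cJ_i-J^*)\leq C\,\E\|u_i-u_i^*\|^2 .
\end{equation}

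\textbf{Proof.} By (A2), $T\cJ_i$ is the expectation of a quadratic function of $u_i$ and $\tilde X_i$, whose Hessian in $u_i$ lies between $cI$ and $CI$. The other innovations are independent of $(\tilde X_i,\xi_i)$. Hence $u_i^*$ is also optimal among controls adapted to $(\xi_1,\dots,\xi_N)$. Every profile produces such a control, so the linear term vanishes in the expansion around $u_i^*$. \hfill$\square$

The distance of a profile from the mean-field solution can therefore be measured by
\[
\Delta:=\frac1N\sum_{i=1}^N(\cJ_i-J^*)\geq0 .
\]

\textbf{Problem (CP).} Given horizons $T_N$ and $\varepsilon_N$-Nash equilibria with $\varepsilon_N\to0$, decide whether $\Delta\to0$ as $N\to\infty$.

\subsection{Affine Strategies}
\textbf{Theorem 2.1.} Let (A1) and (A2) hold. There are $C$ and $N_0$ such that, for all $N\geq N_0$ and all $T\geq1$, every symmetric affine $\varepsilon$-Nash equilibrium satisfies $\Delta\leq C(\varepsilon+1/\log N)$.

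\textbf{Proof.} Write $u_i=\mu+U\tilde o_i$ with $U$ causal, and put $Z=(I-\cP_NU)^{-1}$. Then $\det Z=1$. With $\bar\xi=\frac1N\sum_j\xi_j$ we have $h-\E h=(Z-I)\bar\xi$, and hence
\begin{equation}\label{cov}
\mathrm{Cov}(\tilde o_i)=(1-1/N)I+ZZ^\top/N .
\end{equation}

Since the other agents use affine strategies, $m_i=m_i^0+\Gamma u_i$, where $\Gamma$ is a deterministic causal matrix and $m_i^0$ does not depend on the strategy of agent $i$. Whatever it plays, agent $i$ can therefore recover $\xi_i+\cP m_i^0$. From this it can compute the process $\tilde o_i$ of the given profile.

Let $\Sigma_t$ be the error covariance of the prediction of $h(t)$ from $\tilde o_i(0),\dots,\tilde o_i(t-1)$. Let $\iota(t)$ be the innovation of $\tilde o_i(t)$, multiplied by $(I+\Sigma_t)^{-1/2}$. Then
\[
\E|\iota(t)-\xi_i(t)|^2=2\,\mathrm{tr}\big(I-(I+\Sigma_t)^{-1/2}\big)\leq\log\det(I+\Sigma_t).
\]
The right-hand sides add up to $\log\det\mathrm{Cov}(\tilde o_i)$. Let $s_j$ be the eigenvalues of $ZZ^\top$. The deviation $G\iota$, together with \eqref{excess} and \eqref{cov}, gives
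\begin{equation}\label{logdet}
T\Delta\leq T\varepsilon+C\sum_j\log(1+s_j/N).
\end{equation}

We need two bounds on the $s_j$. First, $\|Z-I\|_F^2/N=\E\|h-\E h\|^2\leq CT(\Delta+1/N)$, so
\[
\sum_js_j/N\leq CT(\Delta+1/N).
\]
Second, \eqref{cov} gives $\|U\|_F^2\leq2\E\|u_i\|^2\leq CT(1+\Delta)$. Since $\prod_js_j=1$,
\[
\sum_j\log^+s_j=\sum_j\log^+(1/s_j)\leq\sum_j1/s_j=\|I-\cP_NU\|_F^2\leq CT(1+\Delta).
\]
For each $a>0$ there is $C_a$ such that
\[
\log(1+s/N)\leq as/N+C_a(1+\log^+s)/\log N,\qquad s>0.
\]
For $s\leq N$ this holds because $s/(1+\log^+s)$ is increasing. For $s>N$ it follows from $\log(1+x)\leq ax+C_a$. Thus \eqref{logdet} yields
\[
\Delta\leq\varepsilon+Ca(\Delta+1/N)+CC_a(1+\Delta)/\log N .
\]
Since $\Delta<\infty$, it remains to choose $a$ small and then $N_0$ large. \hfill$\square$

\subsection{Arbitrary Strategies on Short Horizons}
The next lemma shows that the average of arbitrary strategies behaves as if it were Lipschitz in $h$. Primes denote an independent copy of the whole system, and $\|\cdot\|_t$ is the norm of a path on $\{0,\dots,t\}$.

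\textbf{Lemma 2.2.} For every profile and every $t$ there is a random variable $\Xi_t\geq0$ with $\E\Xi_t\leq C$ such that
\[
|\bar u(t)-\bar u'(t)|^2\leq e(t)\big(40\|h-h'\|_t^2+\Xi_t/N\big),\qquad e(t):=\frac1N\sum_j|u_j(t)-u_j'(t)|^2 .
\]

\textbf{Proof.} Put $\Theta=N|\bar u(t)-\bar u'(t)|^2/e(t)$, with $0/0=0$, and $d(f,g)=\sqrt N\|f-g\|_t$. For a deterministic path $g$, let $\QQ_g$ be the law under which the paths $\tilde o_j-g$ and $\tilde o_j'-g$, up to time $t$, are all independent and standard Gaussian. Under $\QQ_g$ the vectors $u_j(t)-u_j'(t)$ are independent and symmetric. Hoeffding's inequality for random signs, applied to each coordinate, gives $\QQ_g(\Theta>x)\leq Ce^{-x/2}$.

Since $h$ is predictable, the density of the true law with respect to $\QQ_g$ is an exponential martingale. Its square is another exponential martingale multiplied by $\exp(d(h,g)^2+d(h',g)^2)$. By the Cauchy--Schwarz inequality,
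\begin{equation}\label{tilt}
\PP\big(\Theta>x,\ d(h,g)\leq3r,\ d(h',g)\leq3r\big)\leq Ce^{9r^2-x/4}.
\end{equation}

Fix $p>0$, and call $g$ heavy if $\PP(d(h,g)\leq r)\geq p$. By independence, the probability that $h$ is not heavy and $d(h,h')\leq r$ is at most $p$. A maximal family of heavy paths at mutual distances greater than $2r$ has at most $1/p$ members. If $h$ is heavy and $d(h,h')\leq r$, then both $h$ and $h'$ are within $3r$ of one member. Using \eqref{tilt} and $p=e^{9r^2/2-x/8}$, we obtain
\[
\PP(\Theta>x,\ d(h,h')\leq r)\leq Ce^{9r^2/2-x/8}.
\]
Summing over the events $n-1\leq d(h,h')^2<n$ gives $\PP(\Theta>40d(h,h')^2+40+x)\leq Ce^{-x/8}$. Take $\Xi_t=(\Theta-40d(h,h')^2)^+$. \hfill$\square$

\textbf{Theorem 2.2.} Let (A1) and (A2) hold. If $T_N=o(\log N)$ and $\varepsilon_N\to0$, then $\Delta\to0$ for every sequence of $\varepsilon_N$-Nash equilibria.

\textbf{Proof.} Comparison with the zero strategy gives $\E\|u_i\|^2\leq CT$ for every $i$. We have $\|h-h'\|_t\leq C\|\bar u-\bar u'\|_{t-1}$. Lemma 2.2 and induction on $t$ therefore give
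\[
\|\bar u-\bar u'\|^2\leq\frac{\sum_t\Xi_t}N\prod_t(1+Ce(t))\leq\frac{\sum_t\Xi_t}N\Big(1+\frac CT\sum_te(t)\Big)^T .
\]
The last bracket has bounded expectation, so the right-hand side is at most $N^{-1+o(1)}$ in probability. By Fubini's theorem there is a deterministic path $g$ with $\PP(\|h-g\|\leq N^{-1/4})\to1$. By \eqref{reduced}, the event $\{\|\cP m_i-g\|\leq2N^{-1/4}\}$ then has probability tending to one, uniformly in $i$.

Let $[\cdot]_\ell$ denote truncation of each coordinate to $[-\ell,\ell]$, where $\ell\geq1$. Let agent $i$ deviate to $u_i'=G[o_i-g]_\ell$. Both $u_i$ and $u_i'$ are causal functions of $(\xi_i,(o_j)_{j\neq i})$. The deviation changes the conditional means of each $o_j$, $j\neq i$, by $\cP(u_i'-u_i)/(N-1)$. By \eqref{pinsker}, it changes the law of $(\xi_i,(o_j)_{j\neq i})$ by at most $C\ell\sqrt{T/N}$ in total variation. The above event thus keeps probability $1-o(1)$, and
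\[
\E\|u_i'-u_i^*\|^2\leq CT\big(o(1)\ell^2+e^{-\ell^2/4}\big).
\]
By \eqref{excess}, $\limsup\Delta\leq Ce^{-\ell^2/4}$. Now let $\ell\to\infty$. \hfill$\square$

\section{A Game with Self-Sustained Chaos}
We now answer Problem (CP) in the negative.

\textbf{Theorem 3.1.} There are matrices satisfying (A1) and (A2), with $A$ nilpotent, and constants $c,C,N_0>0$ with the following properties. For each $N\geq N_0$ there is a symmetric profile, not depending on $T$, such that for every $T\geq C\log N$:

(i) the profile is an $\varepsilon$-Nash equilibrium with $\varepsilon=C\big(\log N/\min\{T,\sqrt N\}\big)^{1/2}$;

(ii) for every agent $i$,
\[
\cJ_i\geq J^*+c,\qquad\frac1T\sum_{t=0}^{T-1}\E|m_i(t)-\E m_i(t)|^2\geq c .
\]
In the same game, the mean-field feedback applied to the actual observations is a $C/N$-Nash equilibrium with $\Delta\leq C/N$, for every $T$.

This section constructs the game and the profile in four steps. The proof is completed in Section 4. We identify $\mathbb R^2$ with $\mathbb C$ and put $\DD=\{|y|\leq2\}$. The construction has one small parameter $\delta$. In this section, $C$ and $O(\cdot)$ do not depend on $\delta$ unless a subscript says so.

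\textbf{Step 1: Polynomials produced by filtering}

For a probability $\mu$ on $[-2,2]$ and a standard Gaussian variable $\zeta$, put
\[
K(z,s)=\log\int e^{zX-sX^2/2}\mu(dX),\qquad M(s,x;\mu)=\E\,\partial_zK(sx+\sqrt s\,\zeta,s).
\]
Thus $M$ is the average posterior mean of observers with prior $\mu$ and signal-to-noise ratio $s$, when the true value is $x$. Up to constant factors, the derivatives of $K$ are joint cumulants of the bounded variables $X$ and $X^2$ under a tilted law. They are therefore bounded uniformly in $z,s,\mu$. With $\mathcal L=x\partial_z+\frac12\partial_z^2+\partial_s$,
\begin{equation}\label{derM}
\partial_s^nM(s,x;\mu)=\E\,(\mathcal L^n\partial_zK)(sx+\sqrt s\,\zeta,s).
\end{equation}
The Taylor coefficients of $M$ at $s=0$ are
\[
p_n(x;\mu)=\frac1{n!}\mathcal L^n\partial_zK(0,0).
\]
Each $p_n$ is a polynomial in $x$ and the moments of $\mu$, of degree at most $n$ in $x$. It is homogeneous of weight $2n+1$ if $x$ has weight one and the $j$th moment has weight $j$.

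For $b=1,\dots,15$ let $e_b=e^{2\pi\ii b/15}$ and $x_b(y)=\mathrm{Re}(\bar e_by)$. For a probability $\nu$ on $\DD$, let $\nu_b$ be its image under $x_b$. Define
\begin{equation}\label{Phi}
\Phi(y;\nu)=\frac1{15}\sum_{b=1}^{15}e_b^3\sum_{n=3}^5c_n\,p_n(x_b(y);\nu_b),\qquad
\Phi_0(y)=\tfrac12y^3(5-3|y|^2).
\end{equation}
The map $\Phi_0$ triples the angle on the unit circle, and its radial derivative vanishes there. Writing $y=re^{\ii\varphi}$, put
\[
\alpha_n(\nu)=\int e^{\ii n\varphi}d\nu\ \ (n\neq0),\qquad\alpha_0(\nu)=0,\qquad\beta_n(\nu)=\int(r-1)e^{\ii n\varphi}d\nu,
\]
and $|\nu|_*=\sum_{|n|\leq11}(|\alpha_n|+|\beta_n|)$.

\textbf{Lemma 3.1.} There are real numbers $c_3,c_4,c_5$ and constants $\mathsf a_m,\mathsf b_m$ with the following properties. If $\nu$ is supported in $\{|r-1|\leq\rho\}$ with $\rho\leq1/2$, then the coefficients of the polynomial $\Phi(\cdot;\nu)-\Phi_0$ are $O(|\nu|_*+\rho^2)$, and
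\begin{equation}\label{lin}
e^{-3\ii\varphi}\Phi(e^{\ii\varphi};\nu)=1+\sum_{0<|m|\leq11}(\mathsf a_m\alpha_m+\mathsf b_m\beta_m)e^{-\ii m\varphi}+O(|\nu|_*^2+\rho^2).
\end{equation}

\textbf{Proof.} As a function of the direction $e_b$, each term of \eqref{Phi} is a trigonometric polynomial of degree at most $3+11<15$. The average over $b$ thus equals the average over all directions.

Let $\nu^r$ be the uniform law on the circle of radius $r$. Each projection of $\nu^1$ is the arcsine law. It is symmetric, with cumulants $\kappa_2=1/2$, $\kappa_4=-3/8$ and $\kappa_6=5/4$. For this law the $p_n$ are odd in $x$. The leading terms of $p_3$ and $p_5$ are $\kappa_4x^3/6$ and $\kappa_6x^5/120$. Since $(\partial_s+\frac12\partial_z^2)K=-\frac12(\partial_zK)^2$, the coefficient of $x^3$ in $p_4$ is
\[
-\tfrac1{12}\,\partial_z^4\big[(\partial_zK)^2\big](0,0)=-\tfrac23\kappa_2\kappa_4\neq0 .
\]
The averages of $e_b^3x_b$, $e_b^3x_b^3$ and $e_b^3x_b^5$ are $0$, $y^3/8$ and $5y^3|y|^2/32$. Therefore
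\[
\Phi(y;\nu^1)=\big(c_3D_3+c_4D_4+c_5D_5'+c_5D_5|y|^2\big)y^3
\]
with real constants, and $D_3D_4D_5\neq0$. We can thus solve
\[
c_5D_5=-\tfrac32,\qquad c_3D_3+c_4D_4+c_5D_5'=\tfrac52,\qquad 7c_3D_3+9c_4D_4+11c_5(D_5+D_5')=0 .
\]
The first two equations say that $\Phi(\cdot;\nu^1)=\Phi_0$. By homogeneity, the third says that $\frac d{dr}\Phi(r;\nu^r)=0$ at $r=1$. The radial derivative of $\Phi_0$ also vanishes there, so
\begin{equation}\label{scale}
\frac d{dr}\Phi(1;\nu^r)\Big|_{r=1}=0 .
\end{equation}

For $j+l\leq11$ we have
\[
\int y^j\bar y^{\,l}d(\nu-\nu^1)=\alpha_{j-l}+(j+l)\beta_{j-l}+O(\rho^2).
\]
As $\Phi$ is a polynomial in $y$, $\bar y$ and these moments, the first assertion follows. Give both the monomial $y^j\bar y^{\,l}$ and its moment the charge $j-l$. Averaging over directions leaves only products of total charge $3$. Moments of nonzero charge vanish at $\nu^1$. In the first-order Taylor expansion at $\nu^1$, the variation of a moment of charge $m$ is therefore multiplied by a constant times $e^{\ii(3-m)\varphi}$. The term with $m=0$ is $\beta_0e^{3\ii\varphi}$ times the derivative in \eqref{scale}, so it vanishes. This proves \eqref{lin}. \hfill$\square$

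\textbf{Step 2: The game}

Put $\lambda=\delta^2$ and $c_0=c_1=c_2=0$. Define $w_1,\dots,w_6$ by the Vandermonde system
\begin{equation}\label{weights}
\sum_{a=1}^6w_a(a\lambda^2)^n=c_n,\qquad n=0,\dots,5 .
\end{equation}
Then $|w_a|\leq C\lambda^{-10}$ and $\sum_aw_a=0$. A \emph{slot} is a pair $p=(b,a)$ with $1\leq b\leq15$ and $1\leq a\leq6$. We number the slots $p=1,\dots,90$ lexicographically, and put
\[
\gamma_p=-\frac{4e_b^3w_a}{15\lambda}\in\mathbb C .
\]
The control and the observation have one real component for each slot. The state has components $\eta^p,d^p\in\mathbb R$ and $Y^p,S^p\in\mathbb C$, with $S^1\equiv0$. Omitting the index $i$, the game is
\begin{equation}\label{game}
\left\{
\begin{aligned}
&\eta^p(t+1)=2^{-1/2}W^p(t),\qquad d^p(t+1)=u^p(t)-\eta^p(t),\\
&Y^{p+1}(t+1)=Y^p(t),\qquad S^{p+1}(t+1)=S^p(t)+\gamma_pm^p(t)\qquad(p<90),\\
&Y^1(t+1)=S^{90}(t)+\gamma_{90}m^{90}(t),\\
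&V^p(t)=\eta^p(t)+\lambda x_b(Y^p(t))+2^{-1/2}\overline W^p(t),
\end{aligned}
\right.
\end{equation}
with running cost $\sum_p(|d^p(t+1)|^2+|u^p(t)|^2)$. Each agent tracks a private white noise $\eta$ through a sensor which is disturbed by past control averages. The matrix $A$ is nilpotent, and (A1) and (A2) hold.

Call a passage through the slots $1,\dots,90$ at consecutive times a \emph{round}. Rounds whose starting times are congruent modulo $90$ form a \emph{track}. Different tracks are dynamically separate. During a round, the value of $Y$ read by the sensor of agent $i$ is a constant $y^i$, which we call its \emph{register}. The \emph{contribution} of agent $j$ in a round is $z_j=\sum_p\gamma_pu_j^p$. In the next round of the track,
\begin{equation}\label{register}
y^i=\frac1{N-1}\sum_{j\neq i}z_j .
\end{equation}

In a slot at time $t\geq1$ the signal is $V=\lambda x+\xi$, where $x=x_b(y^i)$ and $\xi$ is standard Gaussian. The variable $\eta-\xi/2$ is independent of all observations. If the action is written as $u=(V-\lambda f)/4$, the expected cost of the slot is therefore
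\begin{equation}\label{slot}
\E\big[(u-\eta)^2+u^2\big]=\frac38+2\,\E(u-\xi/4)^2=\frac38+\frac{\lambda^2}8\,\E(x-f)^2 .
\end{equation}
The mean-field value of the slot is $3/8$.

The mean-field feedback is $u(0)=0$ and $u(t)=V(t)/4$ for $t\geq1$. Since $\sum_aw_a=0$, the register cancels from the resulting contribution, which is pure private noise. Hence $\E|y^i|^2\leq C_\delta/N$ and $\cJ_i\leq J^*+C_\delta/N$. By Lemma 2.1 no deviation costs less than $J^*$. This proves the last sentence of Theorem 3.1.

\textbf{Step 3: The strategy}

Each track is treated separately and is divided into \emph{blocks}. A block consists of one round of zero actions, then $O_\delta(\log N)$ \emph{ignition rounds}, and then $n_*=\lfloor\sqrt N\rfloor$ \emph{filtering rounds}. Actions before the first block are zero. Within a block, an agent uses only the signals of that block.

We define the strategy by means of a \emph{reference system}. It has $N-1$ agents with independent noises, who all read the same register $y$. This register starts at zero and is then the average of their previous contributions. An \emph{outside observer} receives signals of the same form, with its own independent noise, and does not act.

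In an ignition round an agent computes
\[
\chi=\frac2{3\lambda}\sum_{b\in\{1,6,11\}}e_bV^{(b,1)},
\]
which equals its register plus an isotropic Gaussian noise. As $e_{12}^3$ and $e_{13}^3$ are linearly independent over $\mathbb R$, it can produce any contribution $z$ by acting in two later slots, with actions of size at most $C_\delta|z|$. Its other actions are zero. For $\lceil\log_4N\rceil$ rounds it takes $z=2\chi$. For $\lceil C_\delta\log N\rceil$ further rounds it takes $z=\chi/(g(1)|\chi|)$, where $g$ is defined by $\E[\chi/|\chi|\mid y]=g(|y|)y/|y|$. Let $y_0$ be the resulting register.

\textbf{Lemma 3.2.} In the reference system, the law of $y_0$ is rotation invariant. If the second stage is long enough, the event $\cG_0=\{||y_0|-1|\leq\delta^2\}$ has probability at least $1-C_\delta N^{-1/2}$.

\textbf{Proof.} Both stages commute with rotations. After the first stage, the register is an isotropic Gaussian variable whose variance is bounded above and below. Its modulus is thus at least $N^{-1/4}$, except with probability $C_\delta N^{-1/2}$.

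The function $g$ is the radial derivative of the convex function $y\mapsto\E[|\chi|\mid y]$, so it is increasing. The Laplacian of that function is $\E[|\chi|^{-1}\mid y]$, which is strictly decreasing in $|y|$. The ratio $g(r)/r$ is half the mean of this Laplacian over the disc of radius $r$, so it is strictly decreasing too. Hence the bounded increasing map $r\mapsto g(r)/g(1)$ fixes $1$. It multiplies $r$ by at least $1+c_\delta$ on $(0,1-\delta^2/2]$, and by at most $1-c_\delta$ on $[1+\delta^2/2,\infty)$.

By Hoeffding's inequality, in all rounds of the second stage the modulus follows this map up to an error $N^{-1/3}$, except with probability $C_\delta\exp(-c_\delta N^{1/3})$. It therefore enters $[1-\delta^2,1+\delta^2]$ within $C_\delta\log N$ rounds and stays there. \hfill$\square$

Let $y_0,y_1,\dots$ be the registers in the filtering rounds. Put $\theta=\arg y_0$, and let $\omega$ consist of $|y_0|$ and the noises of the $N-1$ agents in these rounds. Then $\theta$ is uniform and independent of $\omega$, and $y_k=y_k(\theta,\omega)$.

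We define the actions, and decreasing events $\cG_k$ depending only on $\omega$, by recursion. Suppose that $\PP(\cG_k)>0$, and that $y_0,\dots,y_k\in\DD$ for all $\theta$ and all $\omega\in\cG_k$. Proposition 3.1 will justify this. Give the outside observer the law of $(y_0,\dots,y_k)$ conditional on $\cG_k$ as its prior. Let $\hat x_{k,p}(v)$ be its posterior mean of $x_b(y_k)$, given signals $v$ from the first filtering round up to slot $p$ of round $k$. Bayes' formula defines this function for every $v$, and $|\hat x_{k,p}|\leq2$. Each agent evaluates it at its own signals and plays
\begin{equation}\label{strategy}
u=\tfrac14\big(V-\lambda\hat x_{k,p}\big).
\end{equation}
Since $\sum_aw_a=0$, its contribution is
\begin{equation}\label{contribution}
z=\frac1{15}\sum_{p=(b,a)}e_b^3w_a\big(\hat x_{k,p}-\xi_{k,p}/\lambda\big).
\end{equation}
Regard $z$ as a function of the agent's noises and of a deterministic path $\mathbf y\in\DD^{k+1}$ of registers. Let $\Psi_k(\mathbf y)$ be its expectation. Let $Z_k(\mathbf y)$ be its average over the $N-1$ agents minus $\Psi_k(\mathbf y)$. Then
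\begin{equation}\label{dynamics}
y_{k+1}=\Psi_k(y_0,\dots,y_k)+Z_k(y_0,\dots,y_k).
\end{equation}
Let $\cG_{k+1}$ be the part of $\cG_k$ on which $Z_k$ and each of its partial derivatives of order at most two are bounded by $\delta^2$ on $\DD^{k+1}$.

We write $\nu_k(v)$ for the observer's posterior law of $y_k$, given the signals $v$ of rounds $0,\dots,k-1$. We write $\E_{\mathbf y}$ for the expectation over signals generated by the path $\mathbf y$.

\textbf{Lemma 3.3.} (i) The function $\Psi_k(\mathbf y)-\E_{\mathbf y}\Phi(y_k;\nu_k(v))$ and each of its partial derivatives of order at most two are $O(\delta^2)$, uniformly in $k$. Each first and second partial derivative in $\mathbf y$ of the coefficients of $\E_{\mathbf y}\Phi(\cdot;\nu_k(v))$, and of $\E_{\mathbf y}\alpha_m(\nu_k(v))$ and $\E_{\mathbf y}\beta_m(\nu_k(v))$, is $O(\delta^4)$.

(ii) If $k\leq n_*$ and $N$ is large, then $\PP(\cG_k\setminus\cG_{k+1})\leq e^{-c_\delta N}$.

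\textbf{Proof.} A signal $V$ about a variable $X$ multiplies the posterior by $\exp(\lambda VX-\lambda^2X^2/2)$. The derivative of a posterior expectation along such a tilt is a posterior covariance. This has two consequences.

(a) The signals $v_k$ of one round change the posterior expectation of a function bounded by one by at most $C\lambda(1+|v_k|)$.

(b) For fixed noises, a coordinate of $\mathbf y$ enters at most $90$ signals, each with a factor at most $\lambda$. Every partial derivative of order $j$ in $\mathbf y$ of a posterior moment or cumulant of bounded variables is therefore $O(\lambda^{2j})$.

Fix $b$, and condition on the signals before slot $(b,1)$ of round $k$. Let $\mu$ be the posterior law of $x_b(y_k)$ at that moment, and let $x$ be the value of $x_b(y_k)$ on the path $\mathbf y$. The conditional mean of $\hat x_{k,(b,a)}$ is $M(a\lambda^2,x;\mu)$. By \eqref{derM}, \eqref{weights} and Taylor's formula with integral remainder,
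\[
\sum_aw_aM(a\lambda^2,x;\mu)=\sum_{n=3}^5c_np_n(x;\mu)+O(\lambda^{-10}\lambda^{12}).
\]
By \eqref{derM} and (b), the first and second partial derivatives of the remainder obey the same bound. By (a), replacing $\mu$ by the projection of $\nu_k(v)$ changes the expected coefficients of $p_n$ by $O(\lambda)$. By (b), the partial derivatives of these coefficients are $O(\lambda^2)$. Summing over $b$ proves (i), since $\lambda=\delta^2$.

By (b), the part of \eqref{contribution} containing $\hat x$, and each of its partial derivatives up to order three, is bounded by $C_\delta$. It is therefore enough to control its average on a grid in $\DD^{k+1}$ of mesh $c_\delta/(k+1)$. This grid has at most $\exp(C_\delta\sqrt N\log N)$ points, and there are $O(N)$ partial derivatives to control. At each point, Hoeffding's inequality bounds the probability of a deviation $\delta^2/4$ by $Ce^{-c_\delta N}$. The rest of $Z_k$ is a Gaussian variable with variance at most $C_\delta/N$, which does not depend on $\mathbf y$. A union bound proves (ii). \hfill$\square$

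\textbf{Step 4: The chaos persists}

An error in the dynamics changes the beliefs, and an error in the beliefs changes the dynamics. Neither effect is small. The next proof closes this loop by following the errors frequency by frequency.

Write $y_k=r_ke^{\ii\varphi_k}$. For signals $v=(v_0,v_1,\dots)$, grouped by rounds, put
\[
\Lambda_k(v)=1+\sum_{l<k}2^{l-k}|v_l| .
\]
Then $2\Lambda_{k+1}=1+\Lambda_k+|v_k|$, and $\E_{\mathbf y}\Lambda_k^2\leq C$ for every path $\mathbf y$ in $\DD$.

\textbf{Proposition 3.1.} Let $\delta$ be small enough and $N\geq N_0(\delta)$. Then the recursion of Step 3 is well defined, and $\PP(\cG_{n_*})\geq1-C_\delta N^{-1/2}$. For all $\omega\in\cG_{n_*}$, all $\theta$ and all $k<n_*$,
\begin{equation}\label{chaos}
|r_k-1|+|y_{k+1}-y_k^3|+\Big|\frac{d\varphi_{k+1}}{d\varphi_k}-3\Big|\leq C\delta .
\end{equation}
Moreover $|\hat x_{k,p}(v)|\leq C\delta\Lambda_{k+1}(v)$ for all $v$.

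\textbf{Proof.} For fixed $\omega$, regard all quantities as functions of $\theta$. When $\varphi_l$ is increasing in $\theta$, put $\partial_l=d/d\varphi_l$, and let $[f]_l=\sup_\theta(|f|+|\partial_lf|+|\partial_l^2f|)$. Put $E_l=y_{l+1}-\Phi_0(y_l)$. We prove by induction on $k$ that
\begin{equation}\label{hyp}
[E_l]_l\leq\delta\qquad\text{for all }l<k\text{ and all }\omega\in\cG_{l+1}.
\end{equation}
Assume \eqref{hyp}, which is empty for $k=0$. Below, $l\leq k$ and $\omega\in\cG_l$.

\emph{Geometry.} If $[r_l-1]_l\leq C_0\delta$, then $[e^{-3\ii\varphi_l}\Phi_0(y_l)-1]_l\leq CC_0^2\delta^2$. For $l<k$ and small $\delta$, it follows from \eqref{hyp} that
\[
[r_{l+1}-1]_l+[\varphi_{l+1}-3\varphi_l]_l\leq C\delta,
\]
with $C$ independent of $C_0$. We may therefore fix $C_0$ so that $[r_l-1]_l\leq C_0\delta$ for all $l\leq k$. In particular $y_0,\dots,y_k\in\DD$. Lemmas 3.2 and 3.3(ii) give $\PP(\cG_k)\geq1-C_\delta N^{-1/2}$, so round $k$ and $\cG_{k+1}$ are well defined.

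The phase $\varphi_l$ is a diffeomorphism from $\mathbb R/2\pi\mathbb Z$ onto $\mathbb R/2\pi3^l\mathbb Z$. Summing geometric series gives
\begin{equation}\label{distortion}
\Big|\partial_l\log\frac{d\theta}{d\varphi_l}\Big|\leq C\delta,\qquad
|\partial_ly_j|+|\partial_l^2y_j|\leq C2^{j-l}\quad(j\leq l).
\end{equation}
Suppose a function of $(y_0,\dots,y_l)$ has each first and second partial derivative bounded by $\kappa$. By \eqref{distortion}, its first two $\partial_l$-derivatives along the orbit are bounded by $C\kappa$, whatever $l$ is.

\emph{A first bound on the beliefs.} Let $\nu_l(\omega,v)$ be the posterior law of $y_l$ given both $\omega$ and the observer's signals before round $l$. The law $\nu_l(v)$ is a mixture of these laws over $\omega\in\cG_l$. Define
\[
\bar\alpha_n(l)=\sup_{\omega\in\cG_l,\,v}\frac{|\alpha_n(\nu_l(\omega,v))|}{\Lambda_l(v)},\qquad
\bar\beta_n(l)=\sup_{\omega\in\cG_l,\,v}\frac{|\beta_n(\nu_l(\omega,v))|}{\Lambda_l(v)} .
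\]
These numbers are even in $n$. Since $\alpha_n$ and $\beta_n$ are linear in the law, they also bound the corresponding ratios for $\nu_l(v)$. Initially $\bar\alpha_n(0)=0$ and $\bar\beta_n(0)\leq\delta^2$.

Given $\omega$, the prior law of $\theta$ is uniform. By Bayes' formula and \eqref{distortion}, the logarithmic derivative of the posterior density of $\varphi_l$ is at most $C(\delta+\lambda\Lambda_l)\leq C\delta\Lambda_l$ in modulus. Integration by parts gives, for every $C^1$ function $f$ of $\theta$ and every integer $n\neq0$,
\begin{equation}\label{ibp}
\big|\E[fe^{\ii n\varphi_l}\mid\omega,v]\big|\leq\frac C{|n|}\big(\sup|\partial_lf|+\delta\Lambda_l\sup|f|\big).
\end{equation}
If the signals of round $l$ are included in the conditioning, the same bound holds with $\Lambda_{l+1}$ in place of $\Lambda_l$. From \eqref{ibp} and the bound on $r_l$,
\begin{equation}\label{crude}
\bar\alpha_n(l)\leq C\delta/|n|\quad(n\neq0),\qquad\bar\beta_n(l)\leq C\delta .
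\end{equation}

\emph{An improved bound.} Let $l<k$ and $\omega\in\cG_{l+1}$. By \eqref{crude}, $\E_{\mathbf y}|\nu_l(v)|_*^2\leq C\delta^2$. Equation \eqref{dynamics} and Lemmas 3.1 and 3.3 then give
\[
e^{-3\ii\varphi_l}y_{l+1}=1+D+O(\delta^2),\qquad D=\sum_{0<|m|\leq11}f_me^{-\ii m\varphi_l}.
\]
Here $f_m=\E_{\mathbf y}(\mathsf a_m\alpha_m+\mathsf b_m\beta_m)(\nu_l(v))$, evaluated along the orbit. It satisfies
\[
|f_m|\leq C(\bar\alpha_m(l)+\bar\beta_m(l))\leq C\delta,\qquad|\partial_lf_m|\leq C\delta^4 .
\]
Consequently
\[
\begin{aligned}
e^{\ii n\varphi_{l+1}}&=e^{3\ii n\varphi_l}(1+\ii n\,\mathrm{Im}D)+O_n(\delta^2),\\
(r_{l+1}-1)e^{\ii n\varphi_{l+1}}&=e^{3\ii n\varphi_l}\,\mathrm{Re}D+O_n(\delta^2).
\end{aligned}
\]
Take expectations given $\omega$ and the signals up to and including round $l$. For $n\neq0$, fact (a) in the proof of Lemma 3.3 shows that the term $e^{3\ii n\varphi_l}$ contributes at most $(2\bar\alpha_{3n}(l)+C\delta^2)\Lambda_{l+1}$. The terms coming from $D$ have frequencies $3n\pm m$. By \eqref{ibp}, those with nonzero frequency contribute $O_n(\delta^2\Lambda_{l+1})$. Frequency zero requires $m=\pm3n$, which is possible only if $1\leq|n|\leq3$. Therefore
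\begin{equation}\label{recursion}
\bar\alpha_n(l+1)+\bar\beta_n(l+1)\leq C_n\delta^2+
\begin{cases}
0,&n=0,\\
C(\bar\alpha_{3n}(l)+\bar\beta_{3n}(l)),&1\leq|n|\leq3,\\
2\bar\alpha_{3n}(l),&|n|\geq4 .
\end{cases}
\end{equation}

Fix an integer $q\geq3$. For $0<|n|\leq11$, iterate \eqref{recursion} backwards from time $k$ for $q$ steps, or until time $0$ is reached. The middle case occurs at most twice. After $q$ steps the frequency is $3^qn$, and we apply \eqref{crude}. Together with the case $n=0$, this yields
\[
\sum_{|n|\leq11}\big(\bar\alpha_n(k)+\bar\beta_n(k)\big)\leq C(2/3)^q\delta+C_q\delta^2 .
\]

\emph{Closing the induction.} Let $\omega\in\cG_{k+1}$. By \eqref{dynamics}, \eqref{distortion} and Lemmas 3.1 and 3.3,
\[
[E_k]_k\leq C\sup_{\mathbf y}\E_{\mathbf y}|\nu_k(v)|_*+C\delta^2\leq C(2/3)^q\delta+C_q\delta^2 .
\]
No constant depends on $k$ or $\delta$. Choose $q$ with $C(2/3)^q\leq1/2$, and then $\delta$ with $C_q\delta\leq1/2$. This proves \eqref{hyp} for $k+1$.

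The geometric estimates now give \eqref{chaos}. Finally, the mean of $\nu_k(v)$ is $\alpha_1+\beta_1$. The bound on $\hat x_{k,p}$ thus follows from \eqref{crude} and fact (a). \hfill$\square$

\textbf{Remark 3.1.} The proof also applies with $Z_k\equiv0$ and $y_0$ uniform on the unit circle. It then describes a continuum of agents, each using its exact best response in every slot, whose aggregate satisfies \eqref{chaos} forever. The ignition rounds serve only to create the random phase out of private noise.

\section{$\varepsilon$-Nash Equilibrium Analysis}
We now return to the $N$-agent game, in which all agents other than $i$ use the strategy of Step 3. Fix a small $\delta$. From now on, constants may depend on it.

Let agent $i$ use any strategy with $\E\|u_i\|^2<\infty$. Extend its actions by zero after the horizon, so that we may consider complete blocks. Fix one block, and let $\mathcal E$ be the expected sum of the squared actions of agent $i$ in it. Let $\PP$ be the law of all observations up to the end of the block. Define $\QQ$ in the same way, with one change: in the ignition and filtering rounds of this block, every agent $j\neq i$ reads $y^i$ in place of $y^j$. By \eqref{register}, under $\QQ$ these agents form the reference system, and agent $i$ is its outside observer. Put $\QQ^*=\QQ(\cdot\mid\cG_{n_*})$.

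\textbf{Lemma 4.1.} We have $d_{TV}(\PP,\QQ^*)\leq C\big(N^{-1/4}+\sqrt{\mathcal E/N}\big)$.

\textbf{Proof.} By \eqref{register}, $y^j-y^i=(z_i-z_j)/(N-1)$, where the contributions are those of the preceding round. We first bound $z_j$ under $\PP$, for $j\neq i$. In the second ignition stage $z_j$ is bounded. In the filtering rounds \eqref{contribution} still holds, so $\E|z_j|^2\leq C$.

In the first ignition stage, index the rounds by $l$. Averaging $z_j=2\chi_j$ over $j\neq i$ gives
\[
y^i_{l+1}=2y^i_l+\frac2{N-1}(z_{i,l-1}-y^i_l)+\zeta_l,\qquad\E|\zeta_l|^2\leq C/N .
\]
The total amplification in this stage is at most $C\sqrt N$. Hence $\E|y_l^i|^2\leq C(1+\mathcal E/N)$, and the same bound follows for $\E|z_j|^2$.

The block has at most $C\sqrt N$ rounds. Summing over its slots and over the $N-1$ agents, the expectation in \eqref{pinsker} is at most $C(\sqrt N+\mathcal E)/N$. By Proposition 3.1, passing from $\QQ$ to $\QQ^*$ adds at most $CN^{-1/2}$. \hfill$\square$

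The strategy \eqref{strategy} ignores the signals received during ignition. The next lemma shows that little is lost. Its proof uses a crude form of the comparison between posterior means and Hellinger distance in \cite{JZ}.

\textbf{Lemma 4.2.} Number the filtering slots of the block by $s=1,2,\dots$. Write $x_s,\hat x_s,V_s$ for the projection of the register, its estimate and the signal of agent $i$. Let $f_s$ be any function of the observations of agent $i$ up to slot $s$. Then for every $\ell$,
\[
\sum_{s\leq\ell}\E_{\QQ^*}(x_s-f_s)^2\geq\sum_{s\leq\ell}\E_{\QQ^*}(x_s-\hat x_s)^2-C\ell N^{-1/2}-C\sqrt{\ell\log N}.
\]

\textbf{Proof.} Let $O$ denote the ignition signals of agent $i$ in this block. Under $\QQ^*$, the variable $f_s$ is a function of $O,V_1,\dots,V_s$ and of noises independent of the reference system and its observer. It is thus no better than $\hat x_s^1=\E_{\QQ^*}[x_s\mid O,V_1,\dots,V_s]$.

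Put $\hat x_s^2=\E_{\QQ^*}[x_s\mid V_1,\dots,V_s]$. The estimate $\hat x_s$ is the corresponding conditional mean under a law within $CN^{-1/2}$ of $\QQ^*$ in total variation, and all these variables are bounded. Its mean square error therefore exceeds that of $\hat x_s^2$ by at most $CN^{-1/2}$. It remains to bound $\E_{\QQ^*}(\hat x_s^1-\hat x_s^2)^2$.

Let $\rho_1$ and $\rho_2$ be the conditional densities of $V_s$ given $(O,V_1,\dots,V_{s-1})$ and given $(V_1,\dots,V_{s-1})$. Both are Gaussian mixtures. As a function of $V_s=v$,
\[
\psi:=\lambda(\hat x_s^1-\hat x_s^2)=\rho_1'/\rho_1-\rho_2'/\rho_2 .
\]
The functions $\psi$ and $\psi'$ are bounded, and $|\rho_2'/\rho_2|\leq C(1+|v|)$. Integration by parts and the Cauchy--Schwarz inequality give
\[
\int\psi^2\rho_1=-\int\Big(\psi'+\psi\frac{\rho_2'}{\rho_2}\Big)(\rho_1-\rho_2)
\leq C\|\sqrt{\rho_1}-\sqrt{\rho_2}\|_{L^2}\leq C\Big(\int\rho_1\log\frac{\rho_1}{\rho_2}\Big)^{1/2}.
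\]
Hence $\E_{\QQ^*}(\hat x_s^1-\hat x_s^2)^2\leq C\sqrt{I_s}$, where $I_s=I(O;V_s\mid V_1,\dots,V_{s-1})$ is the conditional mutual information under $\QQ^*$.

Given $y_0$, the filtering signals are independent of $O$. So $\sum_sI_s\leq I(O;y_0)$. The vector $O$ consists of at most $C\log N$ outputs of a Gaussian channel whose inputs have bounded second moments. Therefore $I(O;y_0)\leq C\log N$, and $\sum_{s\leq\ell}\sqrt{I_s}\leq C\sqrt{\ell\log N}$. \hfill$\square$

\textbf{Proof of Theorem 3.1.} Suppose first that all agents use the strategy of Step 3. In the first ignition stage, the mean contribution doubles in each round and receives a noise of order $N^{-1/2}$. In the second stage the contributions are bounded. In the filtering rounds, \eqref{contribution} shows that $y^i$ is a bounded variable plus a Gaussian variable of variance at most $C/N$. Thus every slot has expected cost at most $C$, and $\mathcal E\leq C\sqrt N$. Lemma 4.1 gives, in each filtering slot,
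\begin{equation}\label{onpath}
\big|\E_{\PP}(x_s-\hat x_s)^2-\E_{\QQ^*}(x_s-\hat x_s)^2\big|\leq CN^{-1/4}.
\end{equation}
The $\QQ^*$-expectation here does not depend on the strategy of agent $i$.

(i) Consider a deviation of agent $i$. We may assume $\E\|u_i\|^2\leq CT$, since otherwise it is not profitable. In a filtering slot, write its action as $(V_s-\lambda f_s)/4$. When $|x_s|\leq2$, truncating $f_s$ to $[-2,2]$ can only reduce $(x_s-f_s)^2$, and it makes this loss at most $16$. Suppose that $\ell$ filtering slots of a block lie before the horizon. By \eqref{slot}, \eqref{onpath} and Lemmas 4.1 and 4.2, the deviation saves in this block at most
\[
C\Big(\log N+\sqrt{\ell\log N}+\ell N^{-1/4}+\ell\sqrt{\mathcal E/N}\Big).
\]
The first term accounts for the rounds before filtering begins.

Over all tracks, the number of blocks meeting the horizon is $n_B\leq C(1+T/\sqrt N)$. Summing over these blocks, we have $\sum\ell\leq CT$, $\sum\ell^2\leq CT\sqrt N$ and $\sum\mathcal E\leq CT$. By the Cauchy--Schwarz inequality, the total saving is at most
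\[
C\Big(n_B\log N+\sqrt{n_BT\log N}+TN^{-1/4}\Big).
\]
Dividing by $T$ proves (i).

(ii) We have $\sum_bx_b(y)^2=\frac{15}2|y|^2$. The constants in \eqref{chaos} and in the bound on $\hat x_{k,p}$ do not depend on $\delta$. Hence, if $\delta$ was chosen small enough, the average of $\E_{\QQ^*}(x_s-\hat x_s)^2$ over a filtering round is at least $1/4$. By \eqref{slot} and \eqref{onpath}, for large $N$ each complete filtering round costs at least $2\lambda^2$ more than its mean-field value. No slot costs less than its mean-field value. The number of complete filtering rounds, over all tracks, is at least $T-Cn_B\log N$. This is at least $T/2$ when $T\geq C\log N$ and $N$ is large. Thus $\cJ_i\geq J^*+\lambda^2$.

Similarly, \eqref{chaos} and \eqref{crude} show that under $\QQ^*$ the register of each filtering round lies in $\DD$ and has variance at least $3/4$. By Lemma 4.1, its variance under $\PP$ is at least $1/2$ for large $N$. This register equals $\sum_p\gamma_pm_i^p$, summed over the preceding round. The variances of these $90$ control averages therefore add up to at least $c$. Summing over rounds completes the proof. \hfill$\square$

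\textbf{Remark 4.1.} No threat is involved. By Lemma 4.1, a deviation with bounded power leaves the behaviour of the other agents in a block almost unchanged. The theorem applies, for example, to $T=\lceil(\log N)^2\rceil$. Since the profile does not depend on $T$, it is also a $CN^{-1/4}\sqrt{\log N}$-Nash equilibrium for the long-run cost $\limsup_{T\to\infty}\cJ_i$.

\section{Conclusions}
We have studied the long-horizon convergence problem for stable discrete-time LQG games in which the control average disturbs the private observations and does not enter the costs. Approximate equilibria converge to the unique mean-field solution if the horizon is $o(\log N)$, or if they are symmetric and affine. In general they need not converge on any horizon much longer than $\log N$. A population of nearly optimal Bayesian agents can sustain a chaotic control average, at a fixed cost to each of them, even though the mean-field feedback is stable.

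The chaotic equilibria are approximate, with an error per unit time which tends to zero. We do not show that exact $N$-agent equilibria can be chaotic, and we do not treat continuous time. The example has a large state dimension and large coupling coefficients. It would be of interest to find the smallest systems in which the same phenomenon occurs.

\end{document}
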